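# Stochastic approximation of hybrid systems: universal root finding and the need for decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which root-finding problems can be solved by stochastic approximation of a hybrid system. An unknown function, from a known compact class of continuous functions on a compact convex set, is measured only at the current iterate, with errors that vanish at an unknown rate. If any causal algorithm drives the residuals and the increments of the iterates to zero on the whole class, then so does the stochastic approximation of one finite-dimensional, time-invariant hybrid system. The chain-recurrent part of that system's global attractor lies over the roots, and convergence holds almost surely under martingale noise of bounded variance. The result covers all fixed-point problems and variational inequalities with a given modulus of continuity, without monotonicity or nondegeneracy. In contrast, in dimension two or more, every algorithm with upper semicontinuous, compact- and connected-valued updates that is uniformly stable on the problems $f(x)=p-x$ fails, under some vanishing errors, on a smooth fixed-point problem with at most three roots. This applies to stochastic approximations of differential inclusions with any number of auxiliary states.

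*Keywords:* hybrid systems, stochastic approximation, root finding, chain recurrence, fixed-point index, variational inequalities.

## 1. Introduction

Stochastic approximation began as a way to find a root of a function $f$ from noisy measurements [1]. The ODE method [2], [3], [4] shows that the iterates approach the chain-recurrent set of $\dot x=f(x)$, which need not consist of roots. Teel, Sanfelice, and Goebel [5] proved the corresponding convergence theorem for hybrid systems. It has since been refined to internal chain transitivity [6] and extended to two time scales [7]. These works analyze a given hybrid system. They leave open which problems the larger class of algorithms can solve, and whether any of those problems is beyond the classical algorithms.

Obstructions are known for smooth price iterations [8], uncoupled game dynamics [9], broad families of min-max methods [10], and continuous dynamics on the strategy space of a game [11]. On the positive side, simplicial and degree methods [12], [13] and the path-following method of [14] converge globally, using exact evaluations. Regret testing [15] converges almost surely in generic finite games, using unbiased samples and a time-varying schedule. In the setting considered here, no measurement is ever known to be accurate. Also, the measurement points must themselves approach the roots, so the domain cannot be searched again and again.

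The hybrid systems used below have the symbolic representation

$$\tau\in[0,1]\qquad \dot\sigma=0,\quad \dot w=f(x),\quad \dot\tau=1 \tag{1a}$$

$$\tau\ge 1\qquad \sigma^+\in T(\sigma,w/\tau),\quad w^+=0,\quad \tau^+=0. \tag{1b}$$

Here $\sigma=(x,q)$ consists of the iterate $x$ and a scalar logic variable $q$, and ranges over a compact set $\Sigma$. Neither $\Sigma$ nor $T$ depends on $f$. The stochastic approximation of (1), in the sense of [5], keeps (1b) and replaces (1a) by

$$\tau\in[0,1]\qquad \sigma^+=\sigma,\quad w^+=w+h_{k+1}y_k,\quad \tau^+=\tau+h_{k+1}, \tag{2}$$

where $y_k$ is a measurement of $f(x)$. Below, "(2)" refers to this whole recursion. There are three results.

(i) If any causal algorithm solves a compact class of problems under vanishing errors, then a system of the form (1), (2) does too (Theorem 5.1). For root finding in this sense, the chain-recurrence method of [5] is therefore complete.

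(ii) Every compact class of fixed-point problems on a compact convex set is solvable. The asymptotic residual is at most an absolute constant times the asymptotic measurement error (Theorem 6.1).

(iii) In dimension two or more, no algorithm with connected updates can both solve all fixed-point problems on the ball with a certain Lipschitz bound and be uniformly stable on the problems $p-x$ (Theorem 7.2). The hybrid system does both.

These results concern what is possible rather than what is efficient. The solver stores an unbounded amount of information in $q$, and its running time is exponential in the dimension. For fixed points, exponential time is unavoidable even with exact evaluations [16]. Result (iii) is a worst-case statement about vanishing errors, not a statement about independent noise.

Several ideas are borrowed. Lemma 3.2 adapts the locking sequences of inductive inference [17]. Nested components of nonzero index appear in [18], and backtracking after unreliable tests appears in [19]. Section 7 is related in spirit to the decision-boundary arguments of [20] and to lower bounds on branching in root finding [21].

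Section 2 gives the solution concepts. Section 3 introduces certificates, and Section 4 turns a certificate into an automaton. The main theorem is in Section 5 and its applications are in Section 6. Section 7 contains the impossibility result, with one construction postponed to Section 8.

*Notation:* $\mathbb B$ is the closed Euclidean unit ball, $\Pi_X$ is the projection onto $X$, and $Z(f)$ is the set of roots of $f$. Sets such as $\{|f|\le c\}$, and their topology, are understood relative to the domain of $f$.

## 2. Problems, algorithms, and hybrid systems

**Assumption 2.1.** *The set $X\subset\mathbb R^n$ is compact and convex, with diameter $d>0$. The class $\mathcal P$ is a nonempty compact subset of $C(X,\mathbb R^m)$ in the supremum norm.*

**Assumption 2.2.** *The step sizes are positive, $\sum_k h_k=\infty$, and $\sum_k h_k^2<\infty$.*

Both assumptions are in force throughout. The members of $\mathcal P$ are called *problems*. They share a bound and a modulus of continuity.

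An *algorithm* consists of a metric space $M$, a point $z_0\in M$, a continuous map $\pi:M\to X$, and mappings $\Phi_k:M\times\mathbb R^m\rightrightarrows M$ with nonempty values. A *run* is a sequence $(z_k,y_k)_{k\ge0}$ with
$$z_{k+1}\in\Phi_k(z_k,y_k).$$
Its iterates are $x_k:=\pi(z_k)$, and its *errors* for $f$ are $y_k-f(x_k)$. Every causal rule is an algorithm: let $M$ be the set of finite measurement histories, with the discrete metric.

**Definition 2.3.** An algorithm *solves* $f$ if every run whose errors tend to zero satisfies
$$f(x_k)\to0,\qquad x_{k+1}-x_k\to0. \tag{3}$$
It is *uniformly stable* on $f$ if, for each $\varepsilon>0$, there is $\delta>0$ with the following property. For all $k_0$ and $R$ there is $k_1\ge k_0$ such that every run with $|y_k|\le R$ for $k<k_0$, and with errors at most $\delta$ for $k\ge k_0$, satisfies $|f(x_k)|\le\varepsilon$ for $k\ge k_1$.

By (3), the accumulation points of the iterates form a connected subset of $Z(f)$. In particular, the iterates converge when $Z(f)$ is finite. Any finite piece of a run can be continued with exact measurements. Hence the conclusion of uniform stability at time $k$ requires the error bound only before time $k$.

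The system (1) has state in $\mathbb R^{n+m+2}$, flow set $\Sigma\times\mathbb R^m\times[0,1]$, and jump set $\Sigma\times\mathbb R^m\times[1,\infty)$. Suppose that $\Sigma\subset X\times[0,1]$ is compact and that $T:\Sigma\times\mathbb R^m\rightrightarrows\Sigma$ has closed graph and nonempty values. Then (1) satisfies the hybrid basic conditions [22] and its maximal solutions are complete. After one jump, every solution stays in the compact set where
$$\tau\in[0,1],\qquad w=\tau f(x). \tag{4}$$
Thus reachable sets from bounded sets are bounded, and their Omega-limits are uniformly bounded. By [5, Proposition 8.6], the Omega-limit of every large ball is one and the same compact, globally asymptotically stable set $\mathcal A_f$, the *global attractor*. Relation (4) holds on it.

A point $z\in\mathcal A_f$ is *chain recurrent* [23] if, for all $t,\varepsilon>0$, there is a finite list of solution pieces in $\mathcal A_f$ such that:

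- the first piece starts at $z$;
- each piece has flow time plus number of jumps at least $t$;
- each piece ends within $\varepsilon$ of the start of the next, and the last ends within $\varepsilon$ of $z$.

The recursion (2) is an algorithm, with $z_k$ the state just before the $k$th flow step. A *period* is the stretch between two consecutive jumps. The iterate is constant during a period, and the step sizes in a period sum to a number in $[1,1+\sup_kh_k]$. At its end,
$$\frac w\tau-f(x)=\frac{\sum h_{k+1}\,(y_k-f(x))}{\sum h_{k+1}}, \tag{5}$$
where the sums range over the period. The quantity (5) is the *averaged error* of the period.

## 3. Certificates

Fix $\theta_0>0$ with $|f|\le\theta_0$ for all $f\in\mathcal P$, and let $\theta_j:=2^{-j}\theta_0$.

**Definition 3.1.** A *certificate* for $\mathcal P$ consists of numbers $\eta_j\in(0,\theta_j]$ and sets $\mathcal C_j$, $j\ge0$, of pairs $(g,V)$, where $g\in\mathcal P$ and $V\subset X$ is nonempty and connected, such that:

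- (C1) $(f,X)\in\mathcal C_0$ for every $f\in\mathcal P$;
- (C2) if $(g,V)\in\mathcal C_j$, then $|g|\le\theta_j$ on $V$;
- (C3) if $(g,V)\in\mathcal C_j$, $f\in\mathcal P$, and $|f-g|\le\eta_j$ on $V$, then $(f,V')\in\mathcal C_{j+1}$ for some $V'\subset V$.

Iterating (C3) and using (C2) shows that, under the hypothesis of (C3),
$$\overline V\text{ contains a root of }f. \tag{6}$$
Thus a certificate allows a root to be guaranteed by measurements taken only where the residual is small.

Suppose now that an algorithm solves every problem in $\mathcal P$. Fix a selection of each $\Phi_k$, so that a finite history $H=(y_0,\dots,y_{k-1})$ determines $x_k$. A *$\delta$-continuation* of $H$ for $f$ appends measurements whose errors for $f$ are at most $\delta$.

**Lemma 3.2.** *Let $f\in\mathcal P$, let $H$ be a history, and let $\varepsilon,\delta_0>0$. There are a finite $\delta_0$-continuation $H'$ of $H$ and $\delta\in(0,\delta_0]$ such that, along every $\delta$-continuation of $H'$ for $f$,*
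$$|f(x_k)|\le\varepsilon,\qquad |x_{k+1}-x_k|\le\varepsilon\qquad\text{for all }k\ge\operatorname{length}H'.$$

*Proof.* Otherwise $H$ can be extended repeatedly, the $i$th time with errors at most $\delta_0/i$, so that each extension contains a new violation. The resulting run has vanishing errors and contradicts (3). $\square$

**Proposition 3.3.** *If some algorithm solves every problem in $\mathcal P$, then $\mathcal P$ has a certificate.*

*Proof.* We build a finitely branching tree. A node of depth $j\ge1$ is a tuple $\nu=(H_\nu,g_\nu,\delta_\nu,V_\nu)$. Here $V_\nu$ is the union of the segments $[x_k,x_{k+1}]$, $k\ge\operatorname{length}H_\nu$, over all $3\delta_\nu$-continuations of $H_\nu$ for $g_\nu$. It is connected, being a union of polygonal paths with a common initial point. We require that
$$0<\delta_\nu\le\theta_j/2,\qquad |g_\nu|\le\theta_j/2\ \text{ on }V_\nu. \tag{7}$$
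Let $\mathcal P_\nu$ be the compact set of $f\in\mathcal P$ with $|f-g_\nu|\le2\delta_\nu$ on $V_\nu$.

Take $f\in\mathcal P_\nu$. By induction on time, every $\delta_\nu$-continuation of $H_\nu$ for $f$ has its iterates in $V_\nu$ and is a $3\delta_\nu$-continuation for $g_\nu$. Apply Lemma 3.2 with $\delta_0=\delta_\nu$ and $\varepsilon$ small. By uniform continuity of $f$, this gives a tuple $\nu'$ that satisfies (7) at depth $j+1$, with $g_{\nu'}=f$, $3\delta_{\nu'}\le\delta_\nu$, and $V_{\nu'}\subset V_\nu$.

Finitely many of the open supremum-norm balls with center $g_{\nu'}$ and radius $\delta_{\nu'}$ cover $\mathcal P_\nu$. The corresponding tuples are the children of $\nu$. The nodes of depth one are obtained in the same way from the empty history, by covering all of $\mathcal P$.

Let $\mathcal C_0:=\mathcal P\times\{X\}$ and $\eta_0:=\theta_0$. For $j\ge1$, let $\eta_j$ be the least $\delta_\nu$ at depth $j$, and let
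$$\mathcal C_j:=\{(f,V_\nu):\ f\in\mathcal P,\ \nu\text{ has depth }j,\ |f-g_\nu|\le\delta_\nu\text{ on }V_\nu\}.$$
Then (C1) is immediate and (C2) follows from (7). The hypothesis of (C3) places $f$ in $\mathcal P_\nu$, or in $\mathcal P$ if $j=0$. Hence $f$ lies in the ball of a child, which gives (C3). $\square$

**Example 3.4 (Having a root is not enough).** Let $\mathcal P$ consist of the 1-Lipschitz real functions on $[-1,1]$ that have a root. A certificate would contain a pair $(|x|,V)\in\mathcal C_j$ with $V\subset[-\frac14,\frac14]$ and $\eta_j\le\frac14$. The problem $\min\{|x|+\eta_j,\,1-|x|\}$ then violates (6). So no algorithm solves this class.

## 4. An automaton built from a certificate

Fix a certificate and let $\gamma_j:=\frac18\min_{i\le j}\eta_i$, so that $\gamma_j\le\theta_j/8$. Choose $\mu_j$ decreasing to zero such that
$$|x-x'|\le3\mu_j\ \Longrightarrow\ |f(x)-f(x')|\le\gamma_j\qquad\forall f\in\mathcal P. \tag{8}$$
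Choose $X_0\subset X_1\subset\cdots$, with $X_j$ a maximal $\mu_j$-separated subset of $X$. Regard $X_j$ as a graph in which vertices at distance at most $2\mu_j$ are adjacent.

Let $N_j(V)$ be the set of vertices of $X_j$ within $\mu_j$ of $V$. If $V$ is connected, then $N_j(V)$ is a connected subgraph. Indeed, the closed $\mu_j$-balls about its vertices form a finite cover of the connected set $\overline V$, and each of them meets $\overline V$.

### 4.1. States and transitions

A state has a *position* $x$, a *level* $j\in\{0,1,\dots,\infty\}$, and a *list* $(V_i)_{i<j}$ of sets. At a finite level, it also records the progress of a *search of level $j$*, and $x\in X_j$.

Each transition reads one measurement $y$, taken at the current position. The measurement is first projected onto $\theta_0\mathbb B$, which does not increase its error. Let
$$\ell(y):=\sup\{i:\ |y|\le8\theta_i\}.$$

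- If $\ell(y)<j$, an *interrupt* occurs. The list is cut to length $\ell(y)$, and a new search of level $\ell(y)$ begins at any vertex of $X_{\ell(y)}$ within $\mu_{\ell(y)}$ of $x$.
- If $\ell(y)\ge j$ and $j$ is finite, the current search advances by one step.
- If $\ell(y)=j=\infty$, the state is unchanged.

A search of level $j$ proceeds as follows.

1. It traverses $X_j$ depth first, one edge per step. On the first visit to a vertex it stores a *record*, namely the measurement rounded to a fixed finite set with rounding error at most $\gamma_j$. A visited vertex is *low* if its record has norm at most $6\theta_j$. The traversal continues from low vertices and retreats at once from the others. It ends at its starting vertex.
2. A pair $(g,V)\in\mathcal C_j$ is a *candidate* if every vertex of $N_j(V)$ is low and $g$ is within $2\gamma_j$ of the records there.
3. If there is no candidate, the search *fails*. With $j^-:=\max\{j-1,0\}$, the list is cut to length $j^-$, and a search of level $j^-$ begins at a vertex within $\mu_{j^-}$ of the position.
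4. Otherwise the search selects a candidate $(g,V)$. If $j\ge1$ and some candidate has $V\subset V_{j-1}$, it selects such a candidate. It then walks through low vertices to $N_j(V)$, appends $V_j:=V$ to the list, and begins a search of level $j+1$ there. The search has then *succeeded*.

The traversal, the selection, and the walk follow fixed rules that depend only on the starting vertex, the records, and the list. By induction, each list entry has finitely many possible values. The states of finite level are all intermediate configurations of searches, with arbitrary records and arbitrary lists formed from these values. There are finitely many at each level. At level $\infty$, the position is any point of $X$. A search of level $j$ takes at most $3|X_j|$ transitions.

The preference in step 4 keeps the automaton from leaving a certified region through a passage that a later search might not find again.

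### 4.2. Behavior under small errors

Fix $f\in\mathcal P$.

**Lemma 4.1.** *Consider a search of level $j$ whose measurements have errors at most $\gamma_j$.*

*(a) Suppose it begins within $\mu_j$ of a connected set $W$ on which $|f|\le5\theta_j$. Then it is not interrupted, $|f|\le7\theta_j$ at its positions, and every $(f,V)\in\mathcal C_j$ with $V\subset W$ is a candidate.*

*(b) If $(g,V)$ is a candidate, then $|f-g|\le\eta_j$ on $V$. Moreover, $|f|\le2\theta_j$ on the connected set $\{x\in X:\operatorname{dist}(x,V)\le\mu_j\}$.*

*Proof.* Records differ from $f$ by at most $2\gamma_j$.

(a) On $N_j(W)$ one has $|f|\le5\theta_j+\gamma_j$, so each vertex of $N_j(W)$ is low once visited. This includes the starting vertex. Every position is low or adjacent to a low vertex. There, $|f|\le6\theta_j+3\gamma_j\le7\theta_j$ and $|y|\le8\theta_j$, so no interrupt occurs. Since $N_j(W)$ is connected, all of it is visited. The claim about candidates follows.

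(b) One has $|f-g|\le4\gamma_j$ on $N_j(V)$. By (8), $|f-g|\le6\gamma_j\le\eta_j$ on $V$. Within $\mu_j$ of $V$, (C2) and (8) give $|f|\le\theta_j+7\gamma_j\le2\theta_j$. This neighborhood is connected because $X$ is convex. $\square$

Chain recurrence involves perturbations of the state as well as of the measurements. Call a sequence of states and measurements *$j$-accurate* if its errors are at most $\gamma_j$ and each state is a successor of the previous one, with one exception. A successor of level greater than $j$ may be replaced by any state of level greater than $j$ that has the same entries $V_0,\dots,V_{j-1}$ and a position within $\mu_j$. The initial state is arbitrary. A $j$-accurate sequence is $i$-accurate for every $i\le j$.

Let $W_j$ be the union of the components of $\{|f|\le5\theta_j\}$ that contain a root. Say that $f$ is *fully certified at level $j$* if each of these components contains a set $V$ with $(f,V)\in\mathcal C_j$.

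If $Z(f)$ is connected, then $f$ is fully certified at every level. Indeed, $W_j$ is then a single component. Properties (C1) and (C3) provide a pair $(f,V)\in\mathcal C_j$, and $V\subset W_j$ by (C2) and (6).

**Lemma 4.2.** *Let $j\ge1$. In a $j$-accurate sequence, the level is at least $j$, $\ell(y)\ge j$, and $|f(x)|\le7\theta_j$ at all times after either of the following events:*

*(a) a search of level $j-1$ that began within the sequence succeeds;*

*(b) the level exceeds $j$ and $x\in W_j$, provided that $f$ is fully certified at level $j$.*

*Proof.* In case (a), let $V$ be the set appended to the list, and let $W$ be the component of $\{|f|\le5\theta_j\}$ that contains $V$. By Lemma 4.1(b), $W$ contains all points of $X$ within $\mu_{j-1}$ of $V$. In case (b), let $W:=W_j$.

Call a state *settled* if either its level exceeds $j$ and $x\in W$, or it begins a search of level $j$ within $\mu_j$ of $W$. In case (a), require also that $V_{j-1}=V$. Each event produces a settled state. We show that a settled state leads to another, and that the stated bounds hold in between.

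Suppose first that the level exceeds $j$. Then $|y|\le5\theta_j+\gamma_j$, so $\ell(y)\ge j$. If $\ell(y)=j$, the interrupt produces a settled state. If $\ell(y)>j$, then $|f(x)|\le4\theta_j+\gamma_j$. The next position, after any permitted replacement, is within $3\mu_j$ of $x$. By (8), the segment leading to it lies in $\{|f|\le5\theta_j\}$, hence in $W$. The next state either has level greater than $j$ or begins a search of level $j$, and $V_{j-1}$ is unchanged. So it is settled.

Suppose next that a search of level $j$ begins. Lemma 4.1(a) gives the stated bounds during that search.

In case (a), Lemma 4.1(b) and (C3) provide $(f,V')\in\mathcal C_j$ with $V'\subset V$. This pair is a candidate. The search therefore succeeds with a subset of $V$, and ends in $W$.

In case (b), full certification provides a candidate, so the search succeeds. By Lemma 4.1(b) and (6), the closed $\mu_j$-neighborhood of the selected set is connected, contains a root, and has $|f|\le2\theta_j$. It therefore lies in $W$.

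In both cases $|f|\le2\theta_j$ at the final position, so a permitted replacement leaves the position in $W$. $\square$

**Lemma 4.3.** *Let $j\ge1$. Call a time exceptional if the level or $\ell(y)$ is less than $j$. A $j$-accurate sequence has at most*
$$K_j:=1+9\sum_{i<j}|X_i|$$
*exceptional times. At every other time, $|f(x)|\le9\theta_j$ and the next position is within $3\mu_{j-1}$ of $x$.*

*Proof.* The last statement follows from the definitions.

If the initial level is less than $j$, the search in progress ends within $3|X_{j-1}|$ transitions. Consider the first exceptional time after that, or the first exceptional time if the initial level is at least $j$. A new search of level less than $j$ begins at that time or at the next.

Each failure or interrupt lowers the level, and a search of level $0$ succeeds by (C1) and Lemma 4.1(a). Hence a search of some level $i<j$ succeeds. By Lemma 4.1(b), (C3), and Lemma 4.1(a), the searches of levels $i+1,\dots,j-1$ then succeed in turn. By Lemma 4.2(a), no exceptional time follows. Apart from the initial search, each level below $j$ has been searched at most twice. This gives the bound. $\square$

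### 4.3. A closed jump map

Assign closed intervals in $[0,1]$ to the finite lists. The one-entry extensions of a list receive disjoint subintervals of its interval, and lengths tend to zero uniformly with the length of the list. Give the finite-level states with a given list distinct codes $q$, in the interior of that list's interval and outside the subintervals. An infinite list is coded by the intersection of its intervals.

Let $\Sigma$ be the set of the resulting pairs $(x,q)$. Finite-level states are isolated points of $\Sigma$. A sequence converges to a state of level $\infty$ exactly when its levels tend to $\infty$, its positions converge, and each list entry is eventually constant. A diagonal argument shows that $\Sigma$ is compact.

Let the graph of $T$ be the closure of the graph of the transition relation.

**Lemma 4.4.** *If $\sigma'\in T(\sigma,y)$, then $\sigma'$ is a successor of $\sigma$ for measurements arbitrarily close to $y$.*

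*Proof.* Take transitions $(\sigma_i,y_i,\sigma_i')\to(\sigma,y,\sigma')$. If $\sigma$ has finite level, then it is isolated and has finitely many successors. So $\sigma_i=\sigma$ and $\sigma_i'=\sigma'$ eventually.

Let $\sigma$ have level $\infty$. If $y\ne0$, then along a subsequence the transitions are interrupts to one fixed level, vertex, and list. The same interrupt is a transition from $\sigma$ under $y_i$. If $y=0$, then the levels of $\sigma_i'$ tend to $\infty$, each list entry is eventually preserved, and the moves tend to zero. So $\sigma'=\sigma$, which is the successor of $\sigma$ under $y=0$. $\square$

Consequently, a sequence generated by $T$ with errors strictly less than $\gamma_j$ is $j$-accurate, after a slight adjustment of its measurements.

## 5. Asymptotic behavior of the solutions to (1) and (2)

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, the following are equivalent:*

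*(a) some algorithm solves every problem in $\mathcal P$;*

*(b) $\mathcal P$ has a certificate;*

*(c) there are a compact set $\Sigma$ and a mapping $T$, with closed graph and nonempty values, such that (2) solves every problem in $\mathcal P$, for every initial condition and every choice of step sizes.*

*In this case, $\Sigma$ and $T$ can be chosen so that, for every $f\in\mathcal P$:*

1. *$f(x)=0$ at every chain-recurrent point of the global attractor $\mathcal A_f$ of (1).*
2. *Let $y_k=f(x_k)+\beta_k+\xi_{k+1}$, where $\beta_k\to0$ almost surely and the $\xi_k$ are martingale differences with bounded second moments. Then, almost surely, every solution of (2) is bounded and satisfies (3).*
3. *If $f$ is fully certified at all large levels, in particular if $Z(f)$ is connected, then $f(x)=0$ on all of $\mathcal A_f$ and (2) is uniformly stable on $f$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Proposition 3.3. Assume (b), and take $\Sigma$ and $T$ from Section 4.

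Suppose that the averaged errors (5) tend to zero. For every $j$, the states in successive periods then eventually form a $j$-accurate sequence. Lemma 4.3 gives (3). This proves (c).

In item 2, the martingale $\sum_kh_{k+1}\xi_{k+1}$ is bounded in $L^2$ and so converges almost surely. The denominator in (5) is at least one. Hence, almost surely, the averaged errors tend to zero and $w$ is bounded. This proves item 2.

For item 1, fix $j\ge1$. By the construction of $\Sigma$, there is $\varepsilon\in(0,\mu_j)$ such that distinct states within $\varepsilon$ of each other have levels greater than $j$ and share their first $j$ list entries. Take a chain from a chain-recurrent point to itself, with this $\varepsilon$ and with $t=2$, and repeat it periodically.

Every piece of the chain contains a jump, so at most one break occurs between consecutive jumps. By (4), $w/\tau=f(x)$ at each jump. The states just before the jumps therefore form a periodic $j$-accurate sequence, and the first of them is the $\sigma$-component of the given point. By periodicity and Lemma 4.3, no time is exceptional. Thus $|f(x)|\le9\theta_j$. Since $j$ is arbitrary, $f(x)=0$.

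For item 3, let $j$ be large. The set $W_j$ is a neighborhood of $Z(f)$ in $X$. So there is $j'>j$ with $\{|f|\le9\theta_{j'}\}\subset W_j$. In a $j'$-accurate sequence, one of the first $K_{j'}+1$ times is not exceptional. At that time the level exceeds $j$ and $x\in W_j$. By Lemma 4.2(b), $|f(x)|\le7\theta_j$ from then on.

This bound is uniform in the initial state. Applied to solutions of (1), it shows that $f(x)=0$ on $\mathcal A_f$. For (2), given $\varepsilon$, take $j$ with $7\theta_j\le\varepsilon$ and let $\delta=\gamma_{j'}/2$. The step sizes in each period have a bounded sum, and $\sum_kh_k=\infty$. So $K_{j'}+1$ full periods after $k_0$ are completed by an index $k_1$ that does not depend on the run. This is uniform stability. $\square$

## 6. Fixed points, variational inequalities, and games

A continuous $f:X\to\mathbb R^n$ is a *fixed-point problem* if $x+f(x)\in X$ for all $x\in X$. For a relatively open $V\subset X$ with no root on its relative boundary, let $\operatorname{ind}(f,V)$ be the fixed-point index of $x\mapsto x+f(x)$ on $V$. We use three standard properties [24]:

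- $\operatorname{ind}(f,X)=1$;
- the index is additive over disjoint open subsets of $V$ that together contain all roots in $V$;
- the index is invariant under homotopies of fixed-point problems with no root on the boundary of $V$.

**Theorem 6.1.** *Every compact class $\mathcal P$ of fixed-point problems has a certificate, so all conclusions of Theorem 5.1 hold. The solver can be chosen to have the following further properties.*

1. *Item 3 of Theorem 5.1 applies to every $f\in\mathcal P$ that has finitely many roots, all of nonzero index.*
2. *Along every run of (2), for every $f\in\mathcal P$,*
$$\limsup_k|f(x_k)|\le600\,\limsup_k|y_k-f(x_k)|.$$
3. *Suppose that the problems are $L$-Lipschitz with $L\ge1$, and let $\varepsilon\in(0,d]$. If the averaged errors are at most $\varepsilon/600$ from some period on, then $|f(x)|>\varepsilon$ in at most $c_n(Ld/\varepsilon)^n$ of those periods. The constant $c_n$ depends only on $n$.*

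*Proof.* Let $\theta_0=2d$ and $\eta_j=\theta_j/4$. Let $\mathcal C_j$ consist of the pairs $(g,V)$ in which $V$ is a component of $\{|g|<\theta_j\}$ and $\operatorname{ind}(g,V)\ne0$. Such components are relatively open. Properties (C1) and (C2) are immediate.

For (C3), note that $|g|=\theta_j$ on the relative boundary of $V$. The segment from $g$ to $f$ consists of fixed-point problems whose norm on that boundary is at least $3\theta_j/4$. Hence $\operatorname{ind}(f,V)\ne0$, and every component of $\{|f|<\theta_{j+1}\}$ that meets $V$ lies in $V$. Finitely many of these components cover the roots in $V$. By additivity, one of them has nonzero index.

In item 1, for large $j$, the component of $\{|f|<\theta_j\}$ about a root contains no other root. It thus has nonzero index, and $f$ is fully certified at level $j$.

Next let $\varepsilon\in(0,d]$, and let $j$ be least with $9\theta_j\le\varepsilon$. Then $\gamma_j=\theta_j/32>\varepsilon/576$. By Lemma 4.3, averaged errors of size at most $\varepsilon/600$ allow at most $K_j$ periods with $|f(x)|>\varepsilon$. Since $|f|\le d$, this proves item 2.

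For item 3, take $\mu_i=\theta_i/(96L)$. A volume comparison gives $|X_i|\le(3d/\mu_i)^n$. Summing the geometric series gives $K_j\le c_n(Ld/\varepsilon)^n$. $\square$

**Example 6.2 (Variational inequalities).** Let $v$ range over a compact subset of $C(X,\mathbb R^n)$. The points $x$ with $v(x)\cdot(x'-x)\ge0$ for all $x'\in X$ are the roots of the fixed-point problem
$$f(x)=\Pi_X(x-v(x))-x.$$
Let $w$ accumulate measurements of $v$, and replace $w/\tau$ in (1b) by $\Pi_X(x-w/\tau)-x$. Since $\Pi_X$ is nonexpansive, this does not increase the averaged error, and the proofs above are unchanged. Under the noise conditions of Theorem 5.1, the iterates approach a connected set of solutions almost surely. No monotonicity is needed. The first-order conditions of constrained nonconvex–nonconcave min-max problems are a special case.

**Example 6.3 (Finite games).** Fix the numbers of players and actions, and consider all games with payoffs in $[0,1]$. Let $X$ be the product of the strategy simplices. Let $-v(x)$ list the expected payoff of each pure action against the opponents' mixed strategies. The payoffs against one sampled action profile give a bounded, unbiased measurement of $-v(x)$. By Example 6.2, one hybrid system makes the strategies that are actually played approach a connected set of Nash equilibria almost surely, in every such game, generic or not. The logic is shared by the players, so the dynamics are not uncoupled in the sense of [9].

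## 7. Algorithms without decisions

The mapping $T$ has disconnected values at its thresholds. This section shows that some feature of this kind is necessary.

Call an algorithm *connected* if each $\Phi_k$ is upper semicontinuous with compact, connected values. This includes every recursion
$$z_{k+1}\in z_k+h_{k+1}F(z_k,y_k),$$
with or without projection onto a closed convex set, where $F$ is outer semicontinuous and locally bounded with nonempty convex values. It also includes every rule in which $x_k$ is a continuous function of $(y_0,\dots,y_{k-1})$. Auxiliary states, clocks, dither signals, and unbounded memory are all allowed.

Let $X=\mathbb B\subset\mathbb R^n$ with $n\ge2$, and let $e$ be the first coordinate vector. The following lemma is proved in Section 8.

**Lemma 7.1.** *There are $L\ge1$, $s_0\in(0,\frac1{16}]$, and smooth $L$-Lipschitz fixed-point problems $f_s$, $s\in[0,s_0]$, such that:*

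*(a) $f_0$ is a cubic polynomial map whose roots are $0$ and $e/4$, and $f_s\to f_0$ uniformly as $s\to0$;*

*(b) for $s>0$, the roots of $f_s$ are $se$, $-se$, and $e/4$, and $f_s(x)=\pm se-x$ near $\pm se$.*

**Theorem 7.2.** *Let $n\ge2$. Suppose that a connected algorithm is uniformly stable on each problem $x\mapsto p-x$ with $|p|\le s_0$. Then it fails to solve some $f_s$, $s\in[0,s_0]$. More precisely, if it solves $f_s$ for every $s>0$, then it has a run whose errors for $f_0$ tend to zero and in which $|x_k|=\frac18$ infinitely often.*

*Proof.* Assume that every $f_s$ with $s>0$ is solved. Choose $\varepsilon_i$ decreasing to zero, and let $\delta_i$ correspond to $\varepsilon_i$ in uniform stability on $x\mapsto-x$. Choose $s_i\in(0,s_0]$ decreasing to zero with $s_i\le\delta_i$.

We construct runs $r_i$ in which $y_k=p_i-x_k$ for all large $k$, for some $p_i$ with $|p_i|\le s_i$. Let $r_1$ be any run with $y_k=-x_k$. Suppose that $r_i$ is given.

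*Step 1: a connected family of runs.* Take $k_0$ such that $y_k=p_i-x_k$ in $r_i$ for $k\ge k_0$, and later than all times singled out at earlier stages. Uniform stability gives $k_1\ge k_0$ with the following property. A run that agrees with $r_i$ up to the state $z_{k_1}$ satisfies $|x_k|\le\varepsilon_i$ from time $k_1$ on, for as long as $|y_k+x_k|\le s_i$.

Put $s=s_{i+1}$ and $p=se$. Let $U_\pm\subset\{|x|<\frac18\}$ be disjoint open balls of radius $\rho$ about $\pm p$ on which $f_s(x)=\pm p-x$. Apply uniform stability on the problems $\pm p-x$, from time $k_1$ and with accuracy $\rho/2$. Let $k_2>k_1$ exceed both resulting times.

Let $\mathcal R$ be the set of runs that agree with $r_i$ up to $z_{k_1}$ and, for some $\lambda\in[-1,1]$, satisfy
$$y_k=\lambda p-x_k\quad(k_1\le k<k_2),\qquad y_k=f_s(x_k)\quad(k\ge k_2).$$
From time $k_1$ on, their errors for $f_0$ are at most
$$\max\{\,s_{i+1}+(1+L)\varepsilon_i,\ \|f_{s_{i+1}}-f_0\|_\infty\}. \tag{9}$$

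The graph of an upper semicontinuous mapping with nonempty, compact, connected values over a compact connected set is compact and connected. By induction starting from $[-1,1]$, the finite truncations of $\mathcal R$ are compact and connected. So is their inverse limit $\mathcal R$, in the product topology.

*Step 2: two open subsets.* Let $\mathcal S_\pm$ consist of the runs in $\mathcal R$ with $|x_k|<\frac18$ for all $k\ge k_2$ and $x_k\in U_\pm$ for all large $k$. These sets are disjoint. They are nonempty: if $\lambda=\pm1$, the choice of $k_2$ and induction on $k$ give $x_k\in U_\pm$ for all $k\ge k_2$.

They are also open in $\mathcal R$. Take $r\in\mathcal S_+$, with $x_k\in U_+$ for $k\ge k_3\ge k_2$. The measurements in $\mathcal R$ are uniformly bounded. So uniform stability on $p-x$, from time $k_3$ and with accuracy $\rho/2$, gives one time $k_4$ valid for all of $\mathcal R$. Every run in $\mathcal R$ close enough to $r$ has $|x_k|<\frac18$ for $k_2\le k\le k_4$ and $x_k\in U_+$ for $k_3\le k\le k_4$. While it stays in $U_+$, its measurements equal $p-x_k$. By induction, it stays in $U_+$ forever. The same argument applies to $\mathcal S_-$.

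*Step 3: an excursion.* Since $\mathcal R$ is connected, $\mathcal S_+$ has a boundary point $r_{i+1}$. It belongs to neither $\mathcal S_+$ nor $\mathcal S_-$, and it satisfies $|x_k|\le\frac18$ for $k\ge k_2$.

Its errors for $f_s$ are eventually zero, so its iterates converge to a root of $f_s$. That root is $p$ or $-p$. The iterates thus remain in $U_+$ or in $U_-$ eventually, and $r_{i+1}$ has the form required for the induction. Since $r_{i+1}\notin\mathcal S_+\cup\mathcal S_-$, there is a time $k\ge k_2$ with $|x_k|=\frac18$.

The runs $r_i$ agree on longer and longer initial pieces, and so define a limit run. Its errors for $f_0$ tend to zero by (9), and it meets the sphere $|x|=\frac18$ infinitely often. As $f_0$ has no root on that sphere, $f_0$ is not solved. $\square$

Theorems 6.1 and 7.2 together separate the two kinds of algorithms.

**Corollary 7.3.** *Let $n\ge2$, let $L$ be as in Lemma 7.1, and let $\mathcal P$ be the class of $L$-Lipschitz fixed-point problems on $\mathbb B$. The stochastic approximation of one hybrid system in $\mathbb R^{2n+2}$ solves every problem in $\mathcal P$ and is uniformly stable on those with a unique root. No connected algorithm has both properties.*

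The restriction $n\ge2$ is needed. For $n=1$, the projected Robbins–Monro recursion is connected and is uniformly stable on the problems $p-x$. It also solves every fixed-point problem, since late iterates can neither remain in a closed root-free interval nor cross it against the sign of $f$. Whether the stability hypothesis can be removed from Theorem 7.2 is not settled here.

## 8. A construction of the test problems

*Proof of Lemma 7.1.* Write $x=(\zeta,u)\in\mathbb C\times\mathbb R^{n-2}$. For $s\in[0,\frac1{16}]$, let
$$P_s(x):=\big((\zeta^2-s^2)(\bar\zeta-\tfrac14),\ u\big).$$
Its roots are $\pm se$ and $e/4$. On the unit sphere,
$$x\cdot P_s(x)\ \ge\ |\zeta|^4+1-|\zeta|^2-\tfrac14-\tfrac54s^2\ \ge\ \tfrac12-\tfrac54s^2\ >\ 0.$$
Hence, for a small $c>0$ independent of $s$, each $-cP_s$ is a 1-Lipschitz fixed-point problem on $\mathbb B$. Let $f_0:=-cP_0$.

For $s>0$, modify $-cP_s$ within distance $s/2$ of each root $p=\pm se$, as follows. The matrix $A:=c\,DP_s(p)$ acts as a nonzero complex multiplication on $\zeta$ and as $cI$ on $u$. Thus $\det A>0$ and $\|A\|\le1$.

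First cut off the quadratic Taylor remainder in a small ball about $p$, so that the map equals $-A(x-p)$ near $p$. If the ball is small enough, this creates no root and keeps the Lipschitz constant below $2$.

By the polar decomposition, there is a smooth path $A(t)$, $t\in[0,1]$, of invertible matrices of norm at most one from $I$ to $A$. In a ball on which the map equals $-A(x-p)$, replace it by
$$-A\big(t(|x-p|)\big)(x-p).$$
Here $t(\cdot)$ is smooth, equals $0$ near $0$, equals $1$ near the radius of the ball, and satisfies $|r\,t'(r)|\max\|A'\|\le1$. Such a function exists because $\int_0 dr/r$ diverges.

The resulting map $f_s$ is smooth and 2-Lipschitz, has the same roots as $P_s$, and equals $p-x$ near $p$. In the modified balls, $|x|\le3s/2$ and $|f_s(x)|\le s$. Therefore $f_s$ is a fixed-point problem, and $f_s\to f_0$ uniformly. The lemma holds with $L=2$ and $s_0=\frac1{16}$. $\square$
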